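\documentclass[onecolumn]{IEEEtran}
\usepackage{amsthm,amssymb,amsmath}
\def\E{\mathbb{E}}
\def\P{\mathbb{P}}
\def\d{\mathrm{d}}
\def\ii{\mathrm{i}}
\def\cQ{\mathcal{Q}}
\def\cB{\mathcal{B}}
\def\cS{\mathcal{S}}
\def\mean{\operatorname{mean}}
\def\sech{\operatorname{sech}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{High-SNR Capacity of Low-Pass ISI Channels with One-bit Output Quantization: A Transition at Bandwidth $\frac12+\frac1\pi$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Receivers that oversample a band-limited signal and keep only signs give rise to Inter-Symbol Interference (ISI) channels with a stop band and 1-bit output. Such channels are studied in the circulant model, with white Gaussian noise and an average power constraint. The frequency response is assumed to be bounded, and to be supported on a low-pass band filling a fraction $\alpha<1$ of the spectrum, with no nulls inside the band and at most polynomial decay at its edge. The gap between capacity and its high-SNR limit is shown to have four regimes. For $\alpha<\frac12$, it is asymptotic to $2\pi^4\alpha(1-\alpha)/\ln^2\mathrm{SNR}$ nats. For $\alpha=\frac12$, it has order $1/\ln^2\mathrm{SNR}$. For $\frac12<\alpha<\frac12+\frac1\pi$, it decays as a power of SNR, and the exponent is determined explicitly. For $\alpha>\frac12+\frac1\pi$, it is exponentially small. The noiseless approximation with an output threshold obeys the same laws in the first three regimes, and attains one bit per sample at finite power in the fourth.
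\end{abstract}

\section{Introduction}
At very high sampling rates, a comparator is often the only affordable Analog-to-Digital converter. The resulting channel has Inter-Symbol Interference (ISI), Gaussian noise and a 1-bit output. A transmitter that knows the channel can steer the output signs by precoding, and the basic question is how much power this takes.

Ganti, Thangaraj and Mondal \cite{GTM} studied this question through an approximation in which noise is removed and every output sample must exceed a threshold $\delta$ in absolute value. For diagonally-dominant channels with frequency response $f$, they showed that one full bit per sample needs exactly the zero-forcing power $\frac{\delta^2}{2\pi}\int|f|^{-2}$. They left open the extension to other channels and the relation to the true capacity.

The zero-forcing power is infinite whenever the channel has a stop band, which is the case for a receiver sampling above the Nyquist rate. Without noise, $M$-fold oversampling is known to help \cite{Gilbert}. Shamai \cite{Shamai} achieved $\log(M+1)$ per Nyquist interval, and gave the upper bound $MH_2(1/M)$ for stationary sign processes, where $H_2$ is the binary entropy function. The same entropy arises from Cover's count of orthants \cite{Cover}, which Mo and Heath \cite{MoHeath} applied to multi-antenna channels of fixed size at infinite SNR. With noise, there are low-SNR results \cite{KochLapidoth} and achievable rates for particular waveforms \cite{Bender,Deng}. Counting does not give the power needed to approach the limit. Oscillating faster than the bandwidth permits costs exponentially large energy \cite{FerreiraKempf}, and band-limited interpolation of randomly placed samples is badly conditioned \cite{HaikinZamir}.

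In this work, we prove matching upper and lower bounds on the high-SNR gap for low-pass channels, in both the true and the approximate models. We are not aware of earlier matching bounds of this kind. Zero-forcing fails for all these channels. Nevertheless, the approximate channel carries a full bit at finite power when the band fills more than $\frac12+\frac1\pi\approx81.8\%$ of the spectrum, and it does not when the band fills less. Below this threshold, the gap is polynomial in the SNR down to half the spectrum, and logarithmic from there on.

Section \ref{sec:model} gives the model and the main theorem. Converse bounds are proved in Section \ref{sec:conv}, and the schemes that meet them are built in Section \ref{sec:ach}. Section \ref{sec:num} evaluates the formulas, and Section \ref{sec:end} lists what remains open.

\section{System Model}
\label{sec:model}
As in \cite{GTM}, we use circular convolution. The input $X\in\mathbb{R}^N$ satisfies $\E\|X\|^2\le NP$, and $Y=M_hX$, where $M_h$ is the real circulant matrix with eigenvalues $f(2\pi k/N)$. The response $f$ is bounded, $2\pi$-periodic and conjugate symmetric. We assume that, for some $0<\alpha<1$, $c>0$ and $a\ge0$,
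\begin{equation}
\label{eq:band}
f(\lambda)=0\ \text{ for }\pi\alpha<|\lambda|\le\pi,\qquad |f(\lambda)|\ge c(\pi\alpha-|\lambda|)^a\ \text{ for }|\lambda|<\pi\alpha .
\end{equation}
This covers ideal low-pass and raised-cosine responses, sampled at $1/\alpha$ times the Nyquist rate. Unlike the channels in \cite{GTM}, these have infinitely many taps. Let $Q(x)=1$ for $x\ge0$ and $Q(x)=-1$ otherwise. All rates are in nats per sample.

The \emph{true channel} has output $\hat S_n=Q(Y_n+Z_n)$, where the $Z_n$ are i.i.d.\ $\mathcal N(0,\sigma^2)$. Its capacity $C(\rho)$ is the limit of $\frac1N\sup I(X;\hat S)$, with $\rho=P/\sigma^2$. The \emph{approximate channel} has output $Q(Y_n)$ and the constraint $|Y_n|\ge\delta$ for all $n$. Its capacity $C_{\rm a}(\rho)$ is the limit of $\frac1N\sup H(Q(Y))$, with $\rho=P/\delta^2$. Either limit may be read as $\liminf$ or $\limsup$ over $N$, and all results hold for both readings. Define the gaps
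\[
\Delta(\rho)=H_2(\min\{\alpha,\tfrac12\})-C(\rho),\qquad \Delta_{\rm a}(\rho)=H_2(\min\{\alpha,\tfrac12\})-C_{\rm a}(\rho).
\]
For $\theta>0$, let
\begin{equation}
\label{eq:theta}
\alpha_\theta=\frac12+\frac1\pi\int_0^\infty\frac{\tanh\theta u}{\cosh u}\,\d u .
\end{equation}
This increases continuously from $\frac12$ to $1$, and $\alpha_1=\frac12+\frac1\pi$.

\begin{theorem}
\label{thm}
Under \eqref{eq:band}, the following hold as $\rho\to\infty$.
\begin{enumerate}
\item[(a)] If $\alpha<\frac12$, both gaps equal $\dfrac{2\pi^4\alpha(1-\alpha)+o(1)}{\ln^2\rho}$.
\item[(b)] If $\alpha=\frac12$, both gaps are $\Theta(1/\ln^2\rho)$.
\item[(c)] If $\frac12<\alpha<\frac12+\frac1\pi$, both gaps equal $\rho^{-\theta/(1-\theta)+o(1)}$, where $\theta\in(0,1)$ solves $\alpha_\theta=\alpha$.
\item[(d)] If $\alpha>\frac12+\frac1\pi$, then $\Delta_{\rm a}(\rho)=0$ for all large $\rho$, and $\Delta(\rho)=e^{-\Theta(\rho)}$.
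\end{enumerate}
At $\alpha=\frac12+\frac1\pi$, both gaps decay faster than every power of $\rho$.
\end{theorem}

In particular, the least power $\overline P_h$ at which the approximate channel carries one bit is finite for $\alpha>\frac12+\frac1\pi$ and infinite for $\alpha<\frac12+\frac1\pi$.

The two models are linked as follows. With $\delta=u\sigma$, noise flips each sign with probability at most $\cQ(u)$, where $\cQ$ is the Gaussian tail function. Fano's inequality gives
\begin{equation}
\label{eq:link}
\Delta(u^2\rho)\le\Delta_{\rm a}(\rho)+H_2(\cQ(u)).
\end{equation}
For $u=\ln\rho$, the last term is smaller than every power of $\rho$. If $\Delta_{\rm a}(\rho_0)=0$, taking $u^2=\rho/\rho_0$ gives $\Delta(\rho)\le e^{-c\rho}$. So it suffices to bound $\Delta$ from below and $\Delta_{\rm a}$ from above.

\noindent{\em Notation}: The letters $c,K$ denote positive constants that may depend on $f$ and on other fixed parameters, but not on $N$ or $\rho$. We write $v=\alpha(1-\alpha)$, and ``$\mean$'' is the average over a period. Let $\cB_N(\gamma)$ be the space of real $N$-periodic trigonometric polynomials with angular frequencies in $[-\pi\gamma,\pi\gamma]$. For such $y$, $\|y\|$ is the norm of its $N$ integer samples. Parseval's identity and the Cauchy--Schwarz inequality give two facts.
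\begin{enumerate}
\item[(F1)] $M_hx$ consists of the samples of some $y\in\cB_N(\alpha)$ with $\sup_{\mathbb R}|y|\le K\|x\|$.
\item[(F2)] If $y\in\cB_N(\gamma)$ and $\gamma<\alpha$, its samples equal $M_hx$ for some $x$ with $\|x\|\le K(\alpha-\gamma)^{-a}\|y\|$.
\end{enumerate}
We fix an even Schwartz function $\psi\ge0$ with spectrum in $[-1,1]$, $\psi(0)=1$ and $\psi(t)\le Ke^{-|t|^{3/4}}$. The squared Fourier transform of a suitable Gevrey bump is an example. By Poisson summation, if $p\in\cB_R(\gamma)$, then the $N$-periodization of $p(t)\psi(\eta t)$ lies in $\cB_N(\gamma+\eta)$.

\section{Bounds on Capacity}
\label{sec:conv}
\subsection{A Gibbs bound for the true channel}
Let $\Gamma=M_hM_h^T$, with principal submatrices $\Gamma_\Lambda$ for $\Lambda\subseteq\mathbb Z_N$. For $\epsilon>0$, put
\[
w(\Lambda)=\left(\frac{\det\Gamma_\Lambda}{\det(\Gamma_\Lambda+\epsilon I)}\right)^{1/2}\le1,\qquad w(\emptyset)=1.
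\]
The next lemma carries the Gibbs argument of \cite{GTM} over to the noisy channel. The correspondence between orthants and active sets that it uses is familiar from linear complementarity \cite{StickneyWatson}.

\begin{lemma}
\label{lem:gibbs}
For every admissible input, $I(X;\hat S)\le N\epsilon\rho/2+\ln\sum_\Lambda w(\Lambda)$.
\end{lemma}
\begin{proof}
Take $\sigma=1$. Since $Z$ is independent of $X$, we have $I(X;\hat S)\le H(\hat S|Z)$. Fix $Z=z$. For each $s\in\{\pm1\}^N$ such that the polyhedron $\{x:s_n(M_hx+z)_n\ge0\ \forall n\}$ is nonempty, let $x_s$ be its point of least norm. Let $\Lambda$ be the set of constraints that are tight at $x_s$.

For almost every $z$, the rows of $M_h$ in $\Lambda$ are independent, since otherwise $z_\Lambda$ would lie in a proper subspace. Also, for almost every $z$, no entry of $\Gamma_\Lambda^{-1}z_\Lambda$ is zero. The optimality conditions say that $x_s$ is the combination of these rows with coefficients $-\Gamma_\Lambda^{-1}z_\Lambda$, and that the coefficients have signs $s_\Lambda$. Off $\Lambda$, $s$ is the sign of $M_hx_s+z$. Thus $\Lambda$ determines $s$, and $\|x_s\|^2=z_\Lambda^T\Gamma_\Lambda^{-1}z_\Lambda$.

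Since $\|X\|\ge\|x_{\hat S}\|$, the Gibbs variational inequality gives
\[
H(\hat S|Z=z)\le\frac{N\epsilon\rho}2+\ln\sum_{\Lambda:\det\Gamma_\Lambda>0}\exp\Big(-\frac\epsilon2z_\Lambda^T\Gamma_\Lambda^{-1}z_\Lambda\Big).
\]
The Gaussian average of a summand is $w(\Lambda)$, and Jensen's inequality completes the proof.
\end{proof}

Let $e_j(\Lambda)$ be the squared distance of row $j$ of $M_h$ from the span of the rows in $\Lambda\setminus\{j\}$. Schur complements of $\Gamma+\epsilon I$ are at least $\epsilon$, so
\begin{equation}
\label{eq:delete}
w(\Lambda)\le\big(e_j(\Lambda)/\epsilon\big)^{1/2}\,w(\Lambda\setminus\{j\}),\qquad j\in\Lambda .
\end{equation}
If $e_j(\Lambda)>0$, then by (F1) there is $y_j\in\cB_N(\alpha)$ with
\begin{equation}
\label{eq:interp}
y_j(j)=1,\qquad y_j=0\text{ on }\Lambda\setminus\{j\},\qquad\sup|y_j|\le Ke_j(\Lambda)^{-1/2}.
\end{equation}

\subsection{Bandwidth at least one half}
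Let $g(x)=\operatorname{arccosh}(1/|x|)$ on $[-1,1]$. For an integer $L<N/2$, put $g_n=g(n/L)$.

\begin{lemma}
\label{lem:schwarz}
Let $\xi_n$ be the indicator of $j+n\in\Lambda$, and let $\Xi=\sum_{0<|n|<L}\xi_ng_n-\pi\alpha L$. Then $e_j(\Lambda)\le Ke^{-2\Xi}$.
\end{lemma}
\begin{proof}
Take $j=0$, assume $e_0(\Lambda)>0$, and let $y=y_0$ be as in \eqref{eq:interp}. Let $\Omega$ be the complex plane with the real rays $|x|\ge L$ removed. On $\Omega$, the function $r(z)=\sqrt{L^2-z^2}$ satisfies $\operatorname{Re}r(z)\ge|\operatorname{Im}z|$. Since $|y(z)|\le e^{\pi\alpha|\operatorname{Im}z|}\sup_{\mathbb R}|y|$, the analytic function $ye^{-\pi\alpha r}$ is bounded on $\Omega$ by $\sup_{\mathbb R}|y|$.

The map $z/(L+r(z))$ takes $\Omega$ conformally onto the unit disc. It fixes $0$ and sends $n$ to a point of modulus $e^{-g_n}$. Jensen's inequality for zeros gives $e^{-\pi\alpha L}\le e^{-\sum\xi_ng_n}\sup_{\mathbb R}|y|$. Now use \eqref{eq:interp}.
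\end{proof}

Let $\alpha\ge\frac12$. For i.i.d.\ fair bits $\xi_n$, let $q$ be the probability that $\xi_0=1$ and $Ke^{-2\Xi}\le\epsilon/4$. Place $\lfloor N/(2L+1)\rfloor$ disjoint windows of length $2L+1$ in $\mathbb Z_N$. By \eqref{eq:delete} and Lemma \ref{lem:schwarz}, each window in which this event occurs contributes a factor $\frac12$ to a bound on $w(\Lambda)$. Hence $\sum_\Lambda w(\Lambda)\le2^N(1-q/2)^{\lfloor N/(2L+1)\rfloor}$, and Lemma \ref{lem:gibbs} gives
\begin{equation}
\label{eq:window}
\Delta(\rho)\ge\frac q{4L+2}-\frac{\epsilon\rho}2 .
\end{equation}
The set $\{g>u\}$ has length $2\sech u$. Therefore
\begin{equation}
\label{eq:layer}
\int_{-1}^1g=\pi,\qquad\int_{-1}^1\ln\cosh\theta g=\pi\theta(2\alpha_\theta-1).
\end{equation}

\noindent{\em Case $\alpha=\frac12$}: Take $\epsilon=\rho^{-2}$ and $L=\lceil\ln^2\rho\rceil$. Then $\Xi$ has mean $O(\ln L)$, variance of order $L$, and summands $O(\ln L)$. The central limit theorem gives $q\ge c$. So $\Delta(\rho)\ge c/\ln^2\rho$.

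\noindent{\em Case $\alpha=\alpha_\theta$, $\theta<1$}: Tilt the bits with $n\ne0$ so that $\P(\xi_n=1)=(1+\tanh\theta g_n)/2$. The relative entropy of the tilt is $(\kappa+o(1))L$, where
\[
\kappa=\int_{-1}^1(\theta g\tanh\theta g-\ln\cosh\theta g)>0.
\]
By \eqref{eq:layer}, the tilted mean of $\Xi/L$ tends to
\[
\tfrac12\int_{-1}^1 g\tanh\theta g-\tfrac\pi2(2\alpha-1)=\frac\kappa{2\theta}.
\]
Both $\Xi$ and the log-likelihood ratio have tilted variance $O(L)$. By Chebyshev's inequality and a change of measure, $2\Xi\ge(\kappa/\theta-o(1))L$ holds with untilted probability at least $e^{-(\kappa+o(1))L}$. A suitable $L\sim(\theta/\kappa)\ln(1/\epsilon)$ thus gives $q\ge\epsilon^{\theta+o(1)}$.

Put $\epsilon=\rho^{-s}$ with $s>1/(1-\theta)$. The first term in \eqref{eq:window} then dominates. Letting $s$ decrease gives $\Delta(\rho)\ge\rho^{-\theta/(1-\theta)-o(1)}$.

\noindent{\em Any $\alpha\ge\frac12$}: By Markov's inequality, on average at least half the samples satisfy $Y_n^2\le KP$. Hence $H(\hat S|X)\ge\frac N2H_2(\cQ(\sqrt{K\rho}))$, and $\Delta(\rho)\ge e^{-O(\rho)}$.

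\subsection{Bandwidth below one half}
Let $\alpha<\frac12$, $A=\frac12\ln\rho$ and $\epsilon=\rho^{-1}A^{-3}$. Call $\Lambda$ \emph{stable} if $e_j(\Lambda)\ge\epsilon A^{-6}$ for all $j\in\Lambda$, and let $\cS$ be the family of stable sets. Any set can be made stable by deleting offending points one at a time. By \eqref{eq:delete}, each deletion contributes a factor $A^{-3}$. So $\sum_\Lambda w(\Lambda)\le|\cS|(1+A^{-3})^N$, and
\begin{equation}
\label{eq:stable}
I(X;\hat S)\le\ln|\cS|+2NA^{-3}.
\end{equation}

To count stable sets, we show that the log-amplitude of a signal vanishing on $\Lambda$ behaves like a Brownian motion confined to a strip of width $A$. Write $\tilde F$ for the conjugate function of a periodic $F$, and $\nabla_hF(t)=F(t+h)-F(t)$. We use three standard facts.
\begin{enumerate}
\item[(S1)] For $t$ uniform over a period, $\P(|\tilde F(t)|>u)\le K\mean|F|/u$. This is Kolmogorov's inequality \cite{Zygmund}.
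\item[(S2)] If $\beta$ is a periodically extended Brownian bridge, then $\tilde\beta-\tilde\beta(0)$ has the law of $\beta$. Indeed, conjugation rotates its independent circular Gaussian Fourier coefficients.
\item[(S3)] For a standard Brownian motion or bridge on $[0,\ell]$, $\ln\P(\max-\min\le u)\sim-\pi^2\ell/(2u^2)$ as $\ell/u^2\to\infty$ \cite{Feller,LiShao}.
\end{enumerate}

\begin{lemma}
\label{lem:count}
Suppose $\ln|\cS|\ge N(H_2(\alpha)-\kappa/A^2)$ for a constant $\kappa$, along a sequence with $A\to\infty$ and $N\ge A^3$. Then $\kappa\ge\pi^4v/2$.
\end{lemma}
\begin{proof}
Let $\Lambda$ be uniform on $\cS$. Its law is shift invariant. If $D$ is its relative entropy with respect to the Bernoulli($\alpha$) product law, then
\[
NH_2(\alpha)-\ln|\cS|=D+(\alpha N-\E|\Lambda|)\ln\frac{1-\alpha}\alpha .
\]
Stable sets index independent rows, so $|\Lambda|\le\alpha N+1$. Hence
\begin{equation}
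\label{eq:D}
D\le(\kappa+o(1))N/A^2,\qquad\E\big||\Lambda|-\alpha N\big|=O(N/A^2).
\end{equation}
Below, $t$ is uniform on $[0,N]$ and independent of everything else.

\emph{Step 1: a potential.} Let $\phi\in\cB_N(A^{-2})$ be the periodization of $x\psi(x/A^2)$, rescaled by a factor $1+o(1)$ so that $\phi'(0)=1$. Then $\phi(0)=0$ and $\sum_{j\in\mathbb Z_N}|\phi(x-j)|\le KA^4$. With $y_j$ from \eqref{eq:interp}, put
\[
y(x)=\sum_{j\in\Lambda}c_j\phi(x-j)y_j(x),\qquad|c_j|\le1 .
\]
This function lies in $\cB_N(\alpha+A^{-2})$, vanishes on $\Lambda$, and has $\ln\sup|y|\le A+O(\ln A)$. The coefficient of $c_j$ in $y'(j)$ is $1$. Choosing the $c_j$ uniformly at random shows that we can fix them so that $y\not\equiv0$ and $|y'(j)|\ge1/A$ for all but $N/A$ points of $\Lambda$. Call these points \emph{regular}. For empty $\Lambda$, take $y=1$.

Reflecting zeros into the unit disc, write
\[
|y(x)|=c_y\prod_{k=1}^m|1-\zeta_ke^{-2\pi\ii x/N}|,\qquad|\zeta_k|\le1,\quad m\le(\alpha+A^{-2})N .
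\]
The $\zeta_k$ include $e^{2\pi\ii j/N}$ for all $j\in\Lambda$. With $r=e^{-1/N}$, define
\[
V(x)=\ln c_y+\sum_k\ln|1-r\zeta_ke^{-2\pi\ii x/N}|.
\]
The maximum principle gives $V\le A+O(\ln A)$. Since $|1-r\zeta|^2\ge r|1-\zeta|^2$ for $|\zeta|\le1$, we have $V(j)\ge\ln|y'(j)|-K\ge-O(\ln A)$ at regular points.

Let $\mu$ be the sum of the Poisson measures of the points $r\zeta_k$, placed on $\mathbb R/N\mathbb Z$. Put $F(x)=\mu((0,x])-xm/N$. Comparing Fourier series gives $V=\ln c_y+\pi\tilde F$.

\emph{Step 2: $V$ stays in a strip.} Since $\mean|\nabla_1F|\le2$, (S1) shows that $\nabla_1V(t)$ is bounded in probability. Each term of $V''$ has $L^1$ norm $O(1)$ over a period, because
\[
\int_0^{2\pi}|1-r\zeta e^{\ii s}|^{-2}\,\d s\le\frac{2\pi}{1-r^2}=O(N).
\]
So $\mean|V''|\le K$. For a fixed integer $J\ge1$, the oscillation of $V$ on $[t,t+J]$ is at most $J(|\nabla_1V(t)|+\int_t^{t+J}|V''|)$, and is therefore bounded in probability.

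Since $D/N\to0$, shift invariance, superadditivity of relative entropy and Pinsker's inequality show that $\Lambda$ is asymptotically Bernoulli($\alpha$) on any $J$ consecutive sites. Thus $[t,t+J]$ contains a regular point with probability at least $1-(1-\alpha)^J-o(1)$. As $J$ is arbitrary,
\begin{equation}
\label{eq:strip}
-o(A)\le V(t)\le A+o(A)\quad\text{in probability.}
\end{equation}

\emph{Step 3: $V$ has Brownian increments.} Fix $\ell>0$, and divide $[0,N]$ into blocks of length $b=\lfloor\ell A^2\rfloor$, the last possibly shorter. Define a reference law $\P_0$ under which $\Lambda$ is Bernoulli($\alpha$), $W$ is a standard Brownian motion, and the two are coupled independently on each block. Put
\[
G(x)=|\Lambda\cap(0,x]|-\alpha x-\sqrt v\,W(x),
\]
and let $AU_i$ be the oscillation of $G$ on block $i$. By Donsker's theorem, the coupling can be chosen so that $U_i\to0$ in probability. On the last block, use an initial piece of the same coupling. The $U_i$ have uniformly sub-Gaussian tails, so $\E_0e^{uU_i}\to1$ for every $u$.

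Extend the uniform law on $\cS$ to a law $\P$ by drawing $W$ given $\Lambda$ as under $\P_0$. The relative entropy is still $D$, so for any statistic $\Phi$,
\begin{equation}
\label{eq:DV}
\E\Phi\le D+\ln\E_0e^\Phi .
\end{equation}
Take $\Phi=u\sum U_i$ and then let $u$ be large. By \eqref{eq:D}, the average of $\E U_i$ over the blocks tends to $0$. In particular, $\E|G(N)|=o(N/A)$. By \eqref{eq:D} again, $\E|W(N)|=o(N/A)$.

Put $\beta(x)=W(x)-xW(N)/N$ and $F_0(x)=|\Lambda\cap(0,x]|-x|\Lambda|/N$, extended periodically. Then $F_0-\sqrt v\beta=G(x)-xG(N)/N$. Hence, for $0\le h\le b$,
\[
\E\mean|\nabla_h(F_0-\sqrt v\beta)|=o(A).
\]
The Poisson measure attached to $j\in\Lambda$ has density at most $K/(1+x^2)$ at distance $x$ from $j$. The remaining part of $\mu$ has mass $m-|\Lambda|$. Therefore
\[
\E\mean|\nabla_h(F-F_0)|\le K\ln(2+b)+2b\,\E(m-|\Lambda|)/N=O(\ln A).
\]
Let $W^*(x)=\tilde\beta(x)-\tilde\beta(0)+xW(N)/N$. By (S2), $W^*$ is a standard Brownian motion under $\P_0$. The preceding bounds, (S1) and $b/N\to0$ give, for each choice of $h=h(A)\in[0,b]$,
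\begin{equation}
\label{eq:incr}
\nabla_hV(t)-\pi\sqrt v\,\nabla_hW^*(t)=o(A)\quad\text{in $\P$-probability.}
\end{equation}

\emph{Step 4: the cost of confinement.} Fix a power of two $n$. Let $\mathcal A_x$ be the event that the numbers $\pi\sqrt v\,W^*(x+kb/n)$, $0\le k\le n$, lie in an interval of length $(1+1/n)A$. By \eqref{eq:strip} and \eqref{eq:incr}, $\P(\mathcal A_t)\to1$.

By averaging, there is an offset $x_0\in[0,b)$ for which an expected fraction $1-o(1)$ of the events $\mathcal A_{x_0+ib}$, $0\le i\le N/b-2$, occur under $\P$. Under $\P_0$, these events are independent. Their common probability tends to a number $p=p(n,\ell)>0$. Apply \eqref{eq:DV} to $u$ times the number of events that occur. With \eqref{eq:D}, this gives
\[
\kappa\ell\ge u-\ln(1-p+pe^u).
\]
Letting $u\to\infty$ gives $\kappa\ell\ge-\ln p$. As $n\to\infty$, $p$ decreases to the probability that a standard Brownian motion on $[0,\ell]$ has range at most $1/(\pi\sqrt v)$. Let $\ell\to\infty$ and use (S3).
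\end{proof}

Lemma \ref{lem:count} and \eqref{eq:stable} give $\Delta(\rho)\ge(2\pi^4v-o(1))/\ln^2\rho$. This completes the lower bounds on the gaps.

\section{Achievable Schemes}
\label{sec:ach}
We take $\delta=1$ throughout this section.

\subsection{Restoring the threshold}
Our signals will meet the threshold at most samples. The remaining samples are repaired by the argument of Bang's lemma \cite{Bang}.

\begin{lemma}
\label{lem:repair}
Let $\alpha/2\le\gamma<\alpha$. Let $S\in\{\pm1\}^N$ and $y\in\cB_N(\gamma)$ be random, with $\E\|y\|^2\le NT$ for some $T\ge1$. Suppose the expected fraction of indices with $S_ny(n)<\frac12$ is at most $q\le\frac12$. Then the approximate channel has an input of power at most $K(\alpha-\gamma)^{-2a}T$ with output entropy at least $H(S)-NH_2(q)$.
\end{lemma}
\begin{proof}
Let $\psi_N$ be the periodization of $\psi(\alpha x/2)$, and let $\Psi_{nm}=\psi_N(n-m)$. This matrix is symmetric and nonnegative. Its diagonal entries are at least $1$, and its row sums are at most a constant $K_0$.

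Choose $\tau\in\{\pm1\}^N$ to maximize $8K_0\tau^Ty+\tau^T\Psi\tau$, and put $Y=4K_0y+\Psi\tau$. Comparing $\tau$ with the vector obtained by flipping $\tau_n$ gives $\tau_nY_n\ge\Psi_{nn}\ge1$. So the threshold is met everywhere. Also, $Q(Y_n)=S_n$ whenever $S_ny(n)\ge\frac12$. Since $Y$ comes from $\cB_N(\gamma)$, (F2) bounds the power. Fano's inequality bounds the entropy.
\end{proof}

\subsection{Signals with prescribed zero crossings}
For $\xi\in\{0,1\}^R$ of even weight $d$, let
\[
B_\xi(x)=\prod_{j:\xi_j=1}2\sin\frac{\pi(x-j-\frac12)}R\in\cB_R(d/R),\qquad\mu_\xi=\sum_j\xi_j\delta_{j+1/2},
\]
where $\delta_x$ is a unit mass. The function $B_\xi$ changes sign between $j$ and $j+1$ exactly when $\xi_j=1$.

Put $r=1-R^{-2}$ and $k(x)=\ln|1-re^{2\pi\ii x/R}|$. Then $\mean k=0$ and $\mean k^2\le\pi^2/12<1$. The supremum of $|k|$ and the variation of $k$ over a period are $O(\ln R)$. Replacing $1$ by $r$ changes each factor of $|B_\xi(n)|$ by a ratio $1+O(1/R)$, so
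\begin{equation}
\label{eq:pot}
\ln|B_\xi(n)|=(k*\mu_\xi)(n)+O(1),\qquad n\in\mathbb Z .
\end{equation}
Integration by parts gives, for signed measures on $[0,R)$,
\begin{equation}
\label{eq:koksma}
\sup|k*\mu-k*\mu'|\le K\ln R\;\sup_x|(\mu-\mu')([0,x])|.
\end{equation}

\subsection{Uniform signs for bandwidth above one half}
The next inequality shows that the function $g$ used in the converse is asymptotically extremal. Its proof uses a harmonic majorant, in the manner of sharp inequalities for conjugate functions \cite{Pichorides}.

\begin{lemma}
\label{lem:sub}
Let $\varphi$ be analytic near the closed unit disc. Suppose $\operatorname{Im}\varphi$ takes values on the closed disc in an open interval of length $\pi$. Suppose $G=\operatorname{Re}\varphi$ is nonnegative on the unit circle, with mean $\bar G$. Then
\[
\mean\ln\cosh\theta G\le\theta(2\alpha_\theta-1)\bar G+\theta^2\bar G^2/2 .
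\]
\end{lemma}
\begin{proof}
After a translation, $|\operatorname{Im}\varphi|<\pi/2$. Let $\Phi$ be the odd function equal to $\ln\cosh\theta x$ for $x\ge0$. Its Poisson extension from both edges of the strip is the harmonic function $\mathcal H(x+\ii\tau)=\E\Phi(x+U_\tau)$. Here $U_\tau$ has density
\[
\frac1\pi\,\frac{\cos\tau\cosh u}{\sinh^2u+\cos^2\tau}.
\]
Equivalently, $\sinh U_\tau$ is $\cos\tau$ times a standard Cauchy variable. So $|U_\tau|$ is stochastically largest at $\tau=0$, where the density is $\pi^{-1}\sech u$.

For $x,u\ge0$, we have $\Phi(x+u)+\Phi(x-u)\ge2\Phi(x)$. For $u\le x$, this is convexity on $[0,\infty)$. For $u>x$, the left side is $\Phi(u+x)-\Phi(u-x)\ge\Phi(2x)\ge2\Phi(x)$. Thus $\mathcal H(x+\ii\tau)\ge\Phi(x)$ for $x\ge0$.

On the other hand, $\mathcal H(\ii\tau)=0$, and for $x\ge0$,
\[
\partial_x\mathcal H=\theta\,\E\tanh\theta|x+U_\tau|\le\theta\,\E\tanh\theta|U_0|+\theta^2x=\theta(2\alpha_\theta-1)+\theta^2x .
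\]
The mean value property gives $\mean\Phi(G)\le\mathcal H(\varphi(0))$, and $\operatorname{Re}\varphi(0)=\bar G$. Integrating the bound on $\partial_x\mathcal H$ finishes the proof.
\end{proof}

We can now bound the amplitude needed to realize a random sign pattern. For integers $b$, let $T_b=\exp(b^{4/3})$.

\begin{lemma}
\label{lem:local}
Fix $\theta>0$ and $\alpha_\theta<\gamma<1$. Let $R=b^2$, and let $s\in\{\pm1\}^{\mathbb Z_R}$ be uniform. With probability at least $1-T_b^{-\theta+o(1)}$ as $b\to\infty$, there is $p\in\cB_R(\gamma)$ with
\[
p(0)=s_0,\qquad s_np(n)>0,\qquad p(n)^2\le T_b\qquad\text{for all }n.
\]
\end{lemma}
\begin{proof}
Let $\xi_j$ be the indicator of $s_j\ne s_{j+1}$. Then $\xi$ is uniform among strings of even weight. Divide $[0,R)$ into $b$ blocks of length $b$. Let $\varrho$ be the step function equal on each block to the average of $\xi$ there, and put
\[
J=\int_0^R(\ln2-H_2(\varrho(x)))\,\d x .
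\]
There are at most $(b+1)^b$ possible functions $\varrho$, each of probability at most $2e^{-J}$. So
\begin{equation}
\label{eq:types}
\P(J>u)\le2(b+1)^be^{-u}.
\end{equation}
We claim that, for a small constant $\eta>0$, the condition $J\le\eta^2R$ implies that a $p$ with the required signs and normalization exists with
\begin{equation}
\label{eq:claim}
\ln\max_np(n)^2\le J/\theta+Kb\ln b .
\end{equation}
The lemma then follows from \eqref{eq:types} with $u=\theta(b^{4/3}-Kb\ln b)$, which is $o(R)$.

By Pinsker's inequality, $\mean(\varrho-\frac12)^2\le\eta^2$. For $\eta<\gamma-\frac12$, the weight $d$ of $\xi$ is therefore less than $\gamma R$. We have $m=\gamma R-d$ spare zeros to place. For a positive measure $\nu$ of mass $m$ on the circle, let $V_\nu=k*(\varrho\,\d x+\nu)$. By the minimax theorem,
\begin{equation}
\label{eq:minimax}
\min_\nu\max_n\,[V_\nu(n)-V_\nu(0)]=\max_\omega\min_\nu\sum_n\omega_n[V_\nu(n)-V_\nu(0)],
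\end{equation}
where $\omega$ ranges over probability vectors on $\mathbb Z_R$.

Fix $\omega$, and put
\[
G(x)=\bar G+\sum_n\omega_nk(n-x)-k(x),
\]
with the constant $\bar G$ chosen so that $\min G=0$. Then $\mean G=\bar G$ and $\mean G^2\le(\bar G+2)^2$. If all of $\nu$ is placed at a zero of $G$, the sum in \eqref{eq:minimax} equals
\[
\int(G-\bar G)(\varrho\,\d x+\d\nu)=\int_0^R(\varrho-\gamma)G\,\d x .
\]
Now $G(x)=\operatorname{Re}\varphi(e^{-2\pi\ii x/R})$, where
\[
\varphi(z)=\bar G+\sum_n\omega_n\ln\frac{1-re^{2\pi\ii n/R}z}{1-rz}.
\]
Each fraction is either identically $1$ or takes values in an open half-plane whose boundary passes through $0$. So its argument lies in an open interval of length $\pi$. The same is true of the weighted average of the arguments, and Lemma \ref{lem:sub} applies.

Use the Legendre inequality $(2\varrho-1)u\le\ln2-H_2(\varrho)+\ln\cosh u$ with $u=\theta G$. It gives
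\[
2\theta\int_0^R(\varrho-\gamma)G\,\d x\le J+R\big[-2\theta(\gamma-\alpha_\theta)\bar G+\theta^2\bar G^2/2\big].
\]
The right side is at most $J$ if $\bar G\le4(\gamma-\alpha_\theta)/\theta$. For larger $\bar G$, the Cauchy--Schwarz inequality gives
\[
\mean[(\varrho-\gamma)G]\le-(\gamma-\tfrac12)\bar G+\eta(\bar G+2)\le0,
\]
provided $\eta$ is small in terms of $\theta$ and $\gamma$. Hence \eqref{eq:minimax} is at most $J/(2\theta)$.

Take a minimizing $\nu$. Using its quantiles, choose $\lfloor m/2\rfloor$ points $x_i$ such that the distribution function of $2\sum\delta_{x_i}$ is within $2$ of that of $\nu$. Let $p$ be the multiple of
\[
B_\xi(x)\prod_i|1-re^{2\pi\ii(x-x_i)/R}|^2\in\cB_R(\gamma)
\]
with $p(0)=s_0$. It has the required signs. The distribution functions of $\mu_\xi$ and $\varrho\,\d x$ differ by at most $b$. So \eqref{eq:pot} and \eqref{eq:koksma} give $\ln|p(n)|=V_\nu(n)-V_\nu(0)+O(b\ln b)$, which proves \eqref{eq:claim}.
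\end{proof}

We now add up these local solutions. Fix $\alpha_\theta<\gamma<\alpha$, and put $\eta=(\alpha-\gamma)/2$. Let $S$ be uniform on $\{\pm1\}^N$, extended periodically. Fix a large $b_0$, and let $b_0\le b_1\le\sqrt N$.

For each $n$ and $b\in[b_0,b_1]$, apply Lemma \ref{lem:local} to the window $(S_{n+j})$, $-b^2/2\le j<b^2/2$, regarded as a pattern on $\mathbb Z_{b^2}$. Let $b(n)$ be the least $b$ for which a polynomial exists, and let $p_n$ be such a polynomial, with $p_{n+N}=p_n$. If there is no such $b$, call $n$ \emph{bad} and put $p_n=0$. Transmit
\[
y(x)=\sum_{n\in\mathbb Z}p_n(x-n)\psi(\eta(x-n))\in\cB_N(\gamma+\eta).
\]

Suppose the integer $x$ is not bad. The term $n=x$ contributes $1$ to $S_xy(x)$. Every term whose window contains $x$ contributes a nonnegative amount. For any other nonzero term, $j=x-n$ satisfies $|j|\ge b(n)^2/2$, so $|p_n(j)|\le\exp(|j|^{2/3})$. Hence
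\[
S_xy(x)\ge1-\sum_{|j|\ge b_0^2/2}e^{|j|^{2/3}}\psi(\eta j)\ge\tfrac12
\]
for $b_0$ large enough.

An index is bad with probability at most $T_{b_1}^{-\theta+o(1)}$. Since $\ln T_{b-1}\sim\ln T_b$, Young's convolution inequality and Lemma \ref{lem:local} give
\begin{equation}
\label{eq:power}
\frac1N\E\|y\|^2\le K\Big(T_{b_0}+\sum_{b_0<b\le b_1}T_bT_{b-1}^{-\theta+o(1)}\Big)=K\Big(T_{b_0}+\sum_{b_0<b\le b_1}T_b^{1-\theta+o(1)}\Big).
\end{equation}

If $\alpha>\alpha_1$, choose $\theta>1$ and $b_1=\lfloor\sqrt N\rfloor$. The series \eqref{eq:power} converges, and the expected fraction of bad indices tends to $0$. By Lemma \ref{lem:repair}, $C_{\rm a}(\rho)=\ln2$ at a finite $\rho$.

If $\frac12<\alpha\le\alpha_1$, choose any $\theta$ with $\alpha_\theta<\alpha$, and keep $b_1$ fixed as $N\to\infty$. Lemma \ref{lem:repair} gives a gap of at most $T_{b_1}^{-\theta+o(1)}$ at power $T_{b_1}^{1-\theta+o(1)}$. Since $C_{\rm a}$ is nondecreasing, $\Delta_{\rm a}(\rho)\le\rho^{-\theta/(1-\theta)+o(1)}$. Let $\alpha_\theta$ increase to $\alpha$. This proves the upper bounds in (c) and (d), and the last assertion of Theorem \ref{thm}.

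\subsection{Shaped signs for bandwidth at most one half}
Let $\alpha\le\frac12$, and let $A$ be large. Put $b=\lfloor A^{3/2}\rfloor$ and $R=b\lceil A^8/b\rceil$. Choose an even $d$ such that $\alpha'=d/R$ lies in $[\alpha-3A^{-3},\alpha-2A^{-3}]$, and let $v'=\alpha'(1-\alpha')$.

\begin{lemma}
\label{lem:flat}
At least $\exp\big(R[H_2(\alpha)-(\pi^4v/2+o(1))A^{-2}]\big)$ strings $\xi\in\{0,1\}^R$ of weight $d$ satisfy
\[
\max_n|B_\xi(n)|\le e^{A+o(A)}\min_n|B_\xi(n)|.
\]
\end{lemma}
\begin{proof}
Let $\beta$ be $\sqrt{v'}$ times a standard Brownian bridge on $[0,R]$. Let $\bar\beta$ be its linear interpolation at the multiples of $b$, with increments $z_1,\dots,z_{R/b}$. Let $\mathcal G$ be the event that $k*\d\bar\beta$ has oscillation at most $A$ over the integers, and that $|z_i|\le\sqrt b\ln A$ for all $i$.

The function $k*\d\beta$ is a Poisson average of $\pi\tilde\beta$. By (S2) and (S3), it has oscillation at most $A$ with probability at least $\exp(-(\pi^4v/2+o(1))R/A^2)$. Since $\beta-\bar\beta$ is independent of $\bar\beta$, Anderson's inequality gives the same lower bound for $k*\d\bar\beta$. By the Khatri--\v Sid\'ak inequality, a centered Gaussian measure correlates a symmetric convex set nonnegatively with any symmetric slab; see \cite{LiShao} for both inequalities. Each bound on $z_i$ fails with probability at most $2e^{-2\ln^2A}$. Therefore
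\[
\P(\mathcal G)\ge\exp\big(-(\pi^4v/2+o(1))R/A^2\big).
\]

On $\mathcal G$, round the numbers $\alpha'ib+\beta(ib)$ to the nearest integers, and let $m_i$ be the successive differences. Then $\sum m_i=d$ and $|m_i-\alpha'b-z_i|\le1$. Stirling's formula gives
\[
\binom b{m_i}\alpha'^{\,m_i}(1-\alpha')^{b-m_i}=\frac{e^{-z_i^2/(2v'b)}}{\sqrt{2\pi v'b}}\exp\big(O(b^{-1/2}\ln^3A)\big).
\]
The density of $(\beta(ib))_{0<i<R/b}$ is $\sqrt{2\pi v'R}$ times the product of these Gaussian factors. Each rounding cell has volume $1$. Summing over the vectors $(m_i)$ that arise from $\mathcal G$, we get
\[
\sum_{(m_i)}\prod_i\binom b{m_i}\ge\frac{e^{RH_2(\alpha')}\P(\mathcal G)}{\sqrt{2\pi v'R}}\exp\big(-O(Rb^{-3/2}\ln^3A)\big).
\]
Here $Rb^{-3/2}\ln^3A=o(R/A^2)$ and $H_2(\alpha')=H_2(\alpha)-O(A^{-3})$.

Fix such a vector $(m_i)$, and a point of $\mathcal G$ that produces it. Apply Hoeffding's inequality for sampling without replacement \cite{Hoeffding}, with a union bound over the $R$ positions. At least half the strings with block sums $m_i$ have all partial sums within $\sqrt b\ln A$ of their linear interpolation. For these strings, the distribution function of $\mu_\xi$ is within $O(\sqrt b\ln A)$ of $\alpha'x+\bar\beta(x)$. By \eqref{eq:pot} and \eqref{eq:koksma}, the oscillation of $\ln|B_\xi(n)|$ is at most $A+O(\sqrt b\ln^2A)=A+o(A)$.
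\end{proof}

For each of $\lfloor N/R\rfloor$ blocks of length $R$, choose one of these strings uniformly and independently. Let $p_i=B_\xi/\min_n|B_\xi(n)|$ be the signal for block $i$, and let $S$ equal its sign on that block. Put $S=1$ on the leftover samples. Distinct strings give distinct sign patterns, so $H(S)$ is $\lfloor N/R\rfloor$ times the logarithm of the number of strings.

Let $\chi$ be the convolution of the indicator of $[0,R)$ with the probability density proportional to $\psi(x/A^3)$. Let $y\in\cB_N(\alpha-A^{-3})$ be the periodization of $\sum_ip_i(x-iR)\chi(x-iR)$. The translates of $\chi$ involved have sum at most $1$, so $|y(n)|\le e^{A+o(A)}$.

At a sample lying at least $A^5$ inside a block, the weight of that block is at least $1-e^{-2A}$. Thus $S_ny(n)\ge\frac12$ there. The other samples form a fraction $q=O(A^{-3})$ as $N\to\infty$, and $H_2(q)=o(A^{-2})$. Lemma \ref{lem:repair} gives
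\[
\Delta_{\rm a}\big(e^{2A+o(A)}\big)\le(\pi^4v/2+o(1))A^{-2}.
\]
Hence $\Delta_{\rm a}(\rho)\le(2\pi^4v+o(1))/\ln^2\rho$. This is the upper bound in (a) and (b), and the proof of Theorem \ref{thm} is complete.

\section{Numerical Examples}
\label{sec:num}
The integral \eqref{eq:theta} is elementary for rational $\theta$. For instance, $\alpha_{1/2}=\frac12+\frac{\ln2}\pi$, so the gap at this bandwidth is $\rho^{-1+o(1)}$. Some values are listed below.
\begin{center}
\begin{tabular}{c|c|c|c}
$\theta$&bandwidth $\alpha_\theta$&oversampling $1/\alpha_\theta$&gap to one bit\\\hline
$1/3$&$0.6657$&$1.502$&$\rho^{-1/2+o(1)}$\\
$1/2$&$0.7206$&$1.388$&$\rho^{-1+o(1)}$\\
$2/3$&$0.7619$&$1.313$&$\rho^{-2+o(1)}$\\
$1$&$0.8183$&$1.222$&below every power
\end{tabular}
\end{center}

For an oversampling factor $M=1/\alpha>2$, the capacity in nats per Nyquist interval is
\[
MH_2(1/M)-\frac{2\pi^4(1-1/M)+o(1)}{\ln^2\rho}.
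\]
For $M=4$, the limit is $3.245$ bits, compared with $\log_25=2.322$ bits for the construction in \cite{Shamai}. The gap is asymptotic to about $210.8/\ln^2\rho$ bits, so halving it asymptotically requires multiplying the SNR in decibels by $\sqrt2$. We have not bounded the $o(1)$ terms explicitly, and these formulas should not be read as estimates at moderate SNR.

\section{Concluding Remarks}
\label{sec:end}
For low-pass channels satisfying \eqref{eq:band}, the high-SNR laws of Theorem \ref{thm} depend on the response only through its bandwidth. Below half the spectrum, the gap is the entropy lost in keeping a Brownian log-amplitude between the noise floor and the power limit. Above half, it comes from rare stretches with too many sign changes. The energy needed for these stretches has a power-law tail, whose exponent passes through $1$ at $\alpha=\frac12+\frac1\pi$.

Two boundary questions are not settled here: the constant at $\alpha=\frac12$, and whether $\overline P_h$ is finite at $\alpha=\frac12+\frac1\pi$. Lemma \ref{lem:gibbs} holds for every channel matrix, and may help in locating the transition for passbands made of several intervals.

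\end{document}
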